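# Exact Tail Conditions for the Extended Glivenko–Cantelli Theorem in Kernel Regression with Independent Errors and a Lipschitz Error Density

Claude

*Autonomous unpublished manuscript*

*We determine when the empirical distribution function of Nadaraya–Watson residuals converges uniformly and almost surely at the rate $o((nh_n)^{-\alpha})$. The covariate is univariate with a positive Lipschitz density, the regression function is Lipschitz, the kernel is symmetric, unimodal and compactly supported, and the bandwidth has order $n^{-\gamma}$ with $1/4<\gamma<1$. For errors that are independent of the covariate and have a Lipschitz density, we identify the attainable exponents $\alpha$ and give a necessary and sufficient tail condition for each. These conditions are all weaker than finite variance. We also obtain upper bounds for covariate-dependent errors under conditional moment assumptions, and an exact almost sure limit for independent power-tailed errors and small bandwidths.*

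**Keywords** Glivenko–Cantelli theorem; Infinite variance; Marcinkiewicz–Zygmund law; Nonparametric regression; Residuals.

**Mathematical Subject Classification** Primary 62G08; Secondary 62G30, 60F15.

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)\in[0,1]\times R$ satisfying
$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0\quad a.s.\tag{1.1}$$
Neither the regression function $m$ nor the distribution function $G$ of $\varepsilon$ is known, and we wish to estimate $G$.

Much of the work on this problem concerns weak convergence. Akritas and Van Keilegom (2001), Müller et al. (2004, 2007) and Neumeyer and Van Keilegom (2010) obtain root-$n$ expansions for residual-based estimators. Cheng (2005) uses sample splitting, and Gu et al. (2021) construct confidence bands. When the conditional mean is fitted, the influence function contains a multiple of $\varepsilon$, so the root-$n$ theory needs a finite variance. More is usually assumed; Müller et al. (2004), for example, require more than four moments. Consistency is studied by Cheng (2002) and, under weak conditions but without rates, by Bott et al. (2013).

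The closest work to ours is Cheng et al. (2014), on almost sure rates. For a kernel $K$ and a bandwidth $h_n$, put
$$m_n(x)=\frac{\sum_{j=1}^nK((x-X_j)/h_n)Y_j}{\sum_{j=1}^nK((x-X_j)/h_n)},\qquad \hat\varepsilon_i=Y_i-m_n(X_i),$$
$$\hat G_n(t)=\frac1n\sum_{i=1}^nI(\hat\varepsilon_i\le t),\qquad D_n=\sup_{t\in R}|\hat G_n(t)-G(t)|.$$
Their extended Glivenko–Cantelli theorem states that
$$(nh_n)^\alpha D_n\to0\quad a.s.\tag{1.2}$$
It assumes $\alpha<1/2$, $h_n\le(\log n/n)^{1/3}$, a condition on the modulus of continuity of $G$, and an almost sure bound of order $\beta_n=(\log n/(nh_n))^{1/2}\to0$ for $\sup_x|m_n(x)-m(x)|$.

We replace these sufficient conditions by a characterization. For independent errors with a Lipschitz density, a regular design and kernel, and $h_n\asymp n^{-\gamma}$ with $1/4<\gamma<1$, Theorem 2.1 decides (1.2) for every $\alpha>0$. The attainable exponents are those below $\min\{1,1/(2-2\gamma)\}$, and each corresponds to an exact tail condition. Slow rates correspond to a weak moment of order $1+\alpha$, and fast rates to a Marcinkiewicz–Zygmund moment. In particular, (1.2) can hold when $m_n$ is not uniformly strongly consistent. We know of no earlier necessary and sufficient condition for (1.2), and of no earlier exact rate for $\hat G_n$ under infinite variance.

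Throughout, limits are as $n\to\infty$ unless indicated, $\|\cdot\|$ is the supremum norm, $h=h_n$, and $k=k_n=nh_n$. Section 2 contains the assumptions and results, and Section 3 the proofs.

## 2. Basic Assumptions and Main Results

We use three basic assumptions.

**(A1)** $X$ has a density $f$ that is bounded and bounded away from zero on $[0,1]$. The function $m$ is Lipschitz, $G$ is continuous, and $\sup_xE(|\varepsilon|\mid X=x)<\infty$.

**(A2)** $K$ is a bounded symmetric probability density, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$.

**(A3)** $h_n\to0$ and $k_n/\log n\to\infty$.

The characterization also requires the following.

**(B)** $\varepsilon$ is independent of $X$ and has a density $g$ that is Lipschitz on $R$, and $f$ is Lipschitz on $[0,1]$.

**Theorem 2.1.** *Assume (A1), (A2) and (B), and let $h_n\asymp n^{-\gamma}$ with $1/4<\gamma<1$. Let $\alpha>0$ and $\rho=\alpha(1-\gamma)$, so that $(nh_n)^\alpha\asymp n^\rho$. Then (1.2) holds if and only if $\alpha<1$, $\rho<1/2$, and*
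$$\lim_{x\to\infty}x^{1+\alpha}P(|\varepsilon|>x)=0\quad\text{in the case }\rho<\gamma,\tag{2.1}$$
$$E|\varepsilon|^{1/(1-\rho)}<\infty\quad\text{in the case }\rho\ge\gamma.\tag{2.2}$$

**Note 1.** Take $h_n=n^{-1/3}$. For $\alpha<1/2$, (1.2) is equivalent to (2.1), so a moment of order $3/2$ suffices for the whole range of Cheng et al. (2014). For $1/2\le\alpha<3/4$, it is equivalent to $E|\varepsilon|^{3/(3-2\alpha)}<\infty$. For $\alpha\ge3/4$, it never holds.

With $h_n=n^{-1/2}$ and a finite variance, $n^\rho D_n\to0$ a.s. for every $\rho<1/2$. This matches the range known for the unobserved errors (Fabian and Hannan, 1985).

**Note 2.** If $4/3<p<2$, $E|\varepsilon|^p<\infty$ and $\gamma=1-1/p$, the theorem gives $D_n=o(n^{1/p-1})$ a.s. No estimator has a better exponent uniformly over errors with bounded $p$th moment and Lipschitz constant. This follows from the usual two-point argument for a mean (cf. Devroye et al., 2016). Take $m$ constant, and let $Y$ have law $N(0,1)$ or $(1-n^{-1})N(0,1)+n^{-1}N(n^{1/p},1)$. The two error distribution functions are at distance of order $n^{1/p-1}$, while the laws of the two samples have common mass at least $(1-1/n)^n$.

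The next theorem allows general bandwidths, and its first two parts allow $\varepsilon$ to depend on $X$. Define
$$\omega(\delta)=\sup_t\{G(t+\delta)-G(t-\delta)\},$$
$$L(u)=\sup_xE\{\min(\varepsilon^2/u,|\varepsilon|)\mid X=x\},\qquad V(u)=u^{-1}E\min(\varepsilon^2,u^2).$$

**Theorem 2.2.** *Assume (A1)–(A3).*

*(i) If $\sup_xE(|\varepsilon|^p\mid X=x)<\infty$ for some $1<p\le2$, then*
$$D_n=O\big(\omega(k_n^{1/p-1}+h_n)+h_n\log n\big)\quad a.s.$$

*(ii) If the conditional densities of $\varepsilon$ given $X=x$ exist and have a common Lipschitz constant, then*
$$D_n=O\big(L(k_n)+h_n\log n\big)\quad a.s.$$

*(iii) If $\varepsilon$ is independent of $X$ and has a bounded density, then*
$$V(k_n)=O\big(D_n+k_n^{-1}+h_n\log n\big)\quad a.s.$$

**Note 3.** Let $p=2$, $\alpha<1/2$ and $h_n\le(\log n/n)^{1/3}$. Then $k_n^{-1/2}+h_n\le2\beta_n$ and $k_n^\alpha h_n\log n\to0$. By (i), the modulus condition $k_n^\alpha\omega(2\beta_n)\to0$ of Cheng et al. (2014) implies (1.2). Thus, under (A1)–(A3), a bounded conditional variance can replace their hypothesis on $\sup|m_n-m|$. We do not claim necessary conditions when $\varepsilon$ depends on $X$.

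For power tails the limit can be computed.

**Theorem 2.3.** *Assume (A1)–(A3) and (B). Suppose that $x^pP(\pm\varepsilon>x)\to c_\pm$ as $x\to\infty$, where $1<p<2$ and $0<c_++c_-<\infty$, and that $k_n^{p-1}h_n\log n\to0$. Then*
$$\big\|k_n^{p-1}(\hat G_n-G)-\kappa H\big\|\to0\quad a.s.,$$
*where $\kappa=\int K^p\int_0^1f^{2-p}$ and*
$$H(t)=\int_0^\infty\big\{c_+[g(t+y)-g(t)]+c_-[g(t)-g(t-y)]\big\}y^{-p}\,dy.$$
*The function $H$ is not identically zero.*

## 3. Proofs

The positive constants $c,C$ may change from line to line but do not depend on $n$, $t$ or the summation indices. "Eventually" means almost surely for all large $n$.

Besides the inequalities of Bernstein and Hoeffding, we use the following standard results.

- The DKW inequality (Massart, 1990): $P(\sup_s|\sum_{i\le N}[I(\varepsilon_i\le s)-G(s)]|>x)\le2e^{-2x^2/N}$.
- The von Bahr–Esseen (1965) inequality: $E|\sum\xi_j|^p\le2\sum E|\xi_j|^p$ for independent centered variables and $1\le p\le2$.
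- The Efron–Stein inequality (Steele, 1986): $\operatorname{Var}T\le\frac12\sum_jE(T-T^{(j)})^2$, where $T$ is a function of independent variables and $T^{(j)}$ has the $j$th one resampled.
- The Marcinkiewicz–Zygmund law (Chow and Teicher, 1997): $\sum_{j\le n}\varepsilon_j=o(n^{1/p})$ a.s. if $E\varepsilon=0$ and $E|\varepsilon|^p<\infty$, $1\le p<2$.
- Lévy's lemma (Chow and Teicher, 1997): adapted events $A_n$ occur finitely often exactly when $\sum P(A_n|\mathcal F_{n-1})<\infty$, up to a null set.

Fix $r\in(0,1)$ with $K(r)>0$. Bernstein's inequality on a grid of intervals shows that, eventually, for all $x\in[0,1]$,
$$\#\{j\le n:|X_j-x|\le rh\}\ge ck,\qquad \#\{j\le n:|X_j-x|\le3h\}\le Ck.\tag{3.1}$$
Hence $S(x)=\sum_jK((x-X_j)/h)$ lies between $ck$ and $Ck$. The weights $w_{ij}=K((X_i-X_j)/h)/S(X_i)$ therefore satisfy
$$0\le w_{ij}\le w_{ii}\le C/k,\qquad \sum_jw_{ij}=1,\qquad \sum_iw_{ij}\le C,\tag{3.2}$$
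and $w_{ij}\ge c/k$ when $|X_i-X_j|\le rh$.

If $f$ is Lipschitz and $\nu\ge1$ is fixed, Bernstein's inequality conditional on $X_i$ also gives, almost surely and uniformly over $i$ with $X_i\in[h,1-h]$,
$$\frac1k\sum_jK^\nu\Big(\frac{X_i-X_j}h\Big)=f(X_i)\int K^\nu+O(\theta_n),\qquad\theta_n=h+\beta_n.\tag{3.3}$$

Except in Step 3 below, we condition on a design sequence with these properties, and write $P_*,E_*$ for conditional probability and expectation. The errors are then independent, with distribution functions $G_i=G(\cdot|X_i)$. We have $\hat\varepsilon_i=\varepsilon_i-d_i$, where
$$d_i=w_{ii}\varepsilon_i+Z_i+b_i,\qquad Z_i=\sum_{j\ne i}w_{ij}\varepsilon_j,\qquad b_i=\sum_jw_{ij}[m(X_j)-m(X_i)],$$
and $|b_i|\le Ch$. The conditional distribution function of $\hat\varepsilon_i$, given also the other errors, is
$$F_i(t)=G_i\Big(\frac{t+Z_i+b_i}{1-w_{ii}}\Big).$$
Put
$$\zeta_i(t)=I(\hat\varepsilon_i\le t)-F_i(t),\qquad\bar G_n=E_*\hat G_n,\qquad Q_n=\frac1n\sum_iE_*\min(Z_i^2,1).$$

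Define the blocks $B_l=\{i\le n:lh\le X_i<(l+1)h\}$. There are $O(1/h)$ of them, each of size at most $Ck$. The residuals in $B_l$ involve only errors in $B_{l-1}\cup B_l\cup B_{l+1}$.

Finally, let $\mathcal T_n$ consist of $n-1$ points at which $G$ equals $1/n,\dots,(n-1)/n$. By monotonicity, $\|F-G\|\le\max_{\mathcal T_n}|F-G|+1/n$ for every distribution function $F$.

The first lemma is a form of Bernstein's inequality. We apply it to $O(n)$ sums at a time, so by the Borel–Cantelli lemma the resulting bounds hold eventually.

**Lemma 3.1.** *Let $(M_l)$ be a finite family that is independent within each residue class of $l$ modulo 3, and let $\Gamma>0$.*

*(a) If $EM_l=0$ and $\sum EM_l^2\le v$, then*
$$P\Big(\Big|\sum M_l\Big|>2v/\Gamma+12\Gamma\log n,\ \max|M_l|\le\Gamma\Big)\le6n^{-4}.$$

*(b) If $0\le M_l\le\Gamma$, then $\sum M_l\le3\sum EM_l+12\Gamma\log n$ with probability at least $1-6n^{-4}$.*

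*Proof.* Let $M_l'=M_lI(|M_l|\le\Gamma)$, so that $|EM_l'|\le EM_l^2/\Gamma$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\pm M_l'/\Gamma}\le\exp(2EM_l^2/\Gamma^2)$. Markov's inequality, for both signs and each residue class, proves (a). For (b), apply (a) to $M_l-EM_l$. □

**Lemma 3.2.** *We have $E_*\min(Z_i^2,|Z_i|)\le CL(k)$. If the conditional densities have a common Lipschitz constant, then also*
$$\sup_t|F_i(t)-G_i(t+Z_i+b_i)|\le C(L(k)/k)^{1/2}\le CL(k).$$

*Proof.* Split each error at absolute value $k$ and center both parts. This gives $Z_i=U+U'$ with $E_*U^2\le CL(k)$ and $E_*|U'|\le2L(k)$. The first claim follows from $\min(Z_i^2,|Z_i|)\le4U^2+2|U'|$.

For the second, let $w=w_{ii}\le1/2$ and $\Lambda=E_*\min(w\varepsilon_i^2,|\varepsilon_i|)\le CL(k)$. For $s>0$ put $\pi=G_i(s/(1-w))-G_i(s)$; negative $s$ is treated symmetrically.

If $ws\ge1$, then $\pi^2\le\pi\le\Lambda/s\le w\Lambda$. If $ws<1$, the density is at least $\pi/(2ws)$ at some point of $[s,s/(1-w)]$. The Lipschitz property then gives $P_*(\varepsilon_i>s)\ge c\pi^2/(ws)^2$. Hence
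$$\Lambda\ge ws^2P_*(\varepsilon_i>s)\ge c\pi^2/w.$$
In both cases $\pi\le C(w\Lambda)^{1/2}$. Finally, $L(k)\ge k^{-1}E\min(\varepsilon^2,|\varepsilon|)\ge c/k$. □

The covariance calculation in the next proof is the leave-one-out device used for deleted error estimates (see Devroye and Wagner, 1979).

**Lemma 3.3.** *Suppose that the conditional densities are uniformly bounded. Then*
$$E_*\Big(\sum_{i\in B_l}\zeta_i(t)\Big)^2\le Ck.\tag{3.4}$$
*For every sufficiently large constant $A$, eventually*
$$\|\hat G_n-\bar G_n\|\le C(Q_n+k^{-1})/A+13Ah\log n,\tag{3.5}$$
*where $C$ does not depend on $A$.*

*Proof.* Fix $t$. For $j\ne i$, let $\zeta_i^j$ be $\zeta_i$ with $\varepsilon_j$ replaced by zero. Both $\zeta_i$ and $\zeta_i^j$ are centered given the errors other than $\varepsilon_i$, and $\zeta_j^i$ does not involve $\varepsilon_i$. By this and the symmetric statement,
$$E_*\zeta_i\zeta_j=E_*(\zeta_i-\zeta_i^j)(\zeta_j-\zeta_j^i).$$
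Boundedness of the densities gives $E_*(\zeta_i-\zeta_i^j)^2\le Cw_{ij}E_*|\varepsilon_j|\le C/k$. Thus $|E_*\zeta_i\zeta_j|\le C/k$, which proves (3.4).

Next let $M_l=\sum_{i\in B_l}[I(\hat\varepsilon_i\le t)-E_*F_i(t)]$. Since $\operatorname{Var}_*F_i(t)\le CE_*\min(Z_i^2,1)$, (3.4) and the Cauchy–Schwarz inequality give
$$\sum_lE_*M_l^2\le C(n+nkQ_n).$$
Apply Lemma 3.1(a), with $\Gamma=Ak\ge\max_l|B_l|$, at the $j/n$ quantiles of the continuous function $\bar G_n$. Monotonicity yields (3.5). □

**Proof of Theorem 2.2.** We repeatedly use $(\log n/n)^{1/2}\le k^{-1}+h\log n$.

*Part (i).* Let $\delta=k^{1/p-1}+h$, and note that $\omega(\delta)\ge c\delta\ge c/k$. For $t\in\mathcal T_n$,
$$|I(\hat\varepsilon_i\le t)-I(\varepsilon_i\le t)|\le\eta_i:=I(|\varepsilon_i-t|\le|d_i|).$$
We have $P_*(w_{ii}|\varepsilon_i|>\delta)\le C/k$, and the von Bahr–Esseen inequality gives $E_*|Z_i|^p\le C\delta^p$. Since $Z_i$ is independent of $\varepsilon_i$ under $P_*$, Markov's inequality yields
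$$E_*\eta_i\le C/k+Cu_t(X_i),\qquad u_t(x)=E\{\min(1,\delta^p|\varepsilon-t|^{-p})\mid X=x\}.$$
Dividing the line into intervals of length $2\delta$ and using $p>1$, we obtain $Eu_t(X)\le C\omega(\delta)$. By Hoeffding's inequality, for almost every design,
$$\max_{t\in\mathcal T_n}\frac1n\sum_iu_t(X_i)\le C\omega(\delta)+O\big((\log n/n)^{1/2}\big).$$
Lemma 3.1(b), applied to the block sums of $\eta_i$ with $\Gamma=Ck$, now gives $n^{-1}\sum\eta_i=O(\omega(\delta)+h\log n)$ uniformly on $\mathcal T_n$. The DKW inequality for the true errors completes this part.

*Part (ii).* Uniformly Lipschitz densities $g_i=G_i'$ are uniformly bounded, so
$$|G_i(t+z)-G_i(t)-zg_i(t)|\le C\min(z^2,|z|).$$
As $E_*Z_i=0$, Lemma 3.2 gives $\|E_*F_i-G_i\|\le C(L(k)+h)$ and $Q_n\le CL(k)$. Hoeffding's inequality on $\mathcal T_n$ gives $\|n^{-1}\sum G_i-G\|=O((\log n/n)^{1/2})$ a.s. Combine these bounds with (3.5).

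*Part (iii).* Let $\varphi$ be the standard normal density and $\chi$ the characteristic function of $\varepsilon$. Set
$$\psi(t)=E\varphi(t-\varepsilon),\qquad\Psi(z)=E\psi(\varepsilon-z).$$
The function $\psi$ has bounded derivatives, and $\psi'$ is integrable. For each fixed $u_0>0$ we have $\int_0^{u_0}(1-\cos uz)\,du\asymp\min(z^2,1)$. Therefore
$$\Psi(0)-\Psi(z)=\frac1{2\pi}\int|\chi(u)|^2e^{-u^2/2}(1-\cos uz)\,du\ge c\min(z^2,1).\tag{3.6}$$
Also $E_*\psi(\hat\varepsilon_i)=E_*\Psi(Z_i)+O(k^{-1}+h)$. Averaging over $i$ and integrating by parts, we find
$$cQ_n\le\int\psi\,d(G-\bar G_n)+C(k^{-1}+h)\le C(\|\bar G_n-G\|+k^{-1}+h).$$
Use (3.5) with $A$ large enough to absorb its $Q_n$ term into the left side. Then, eventually,
$$Q_n\le C(D_n+k^{-1}+h\log n).\tag{3.7}$$

It remains to bound $Q_n$ from below. Let $\tilde\varepsilon=\varepsilon-\varepsilon^\circ$, where $\varepsilon^\circ$ is an independent copy of $\varepsilon$. For $0\le u\le1$ put
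$$s_i(u)=\sum_{j\ne i}E[1-\cos(uw_{ij}\tilde\varepsilon)]\le E|\tilde\varepsilon|.$$
Then $E_*\cos uZ_i\le\prod_{j\ne i}|\chi(uw_{ij})|\le e^{-s_i(u)/2}$, so $E_*(1-\cos uZ_i)\ge cs_i(u)$. Integrate over $u$, and use the fact that at least $ck$ of the weights are at least $c/k$. This gives
$$E_*\min(Z_i^2,1)\ge ck^{-1}E\min(\tilde\varepsilon^2,k^2)\ge cV(k)-C/k.$$
The last inequality follows by restricting $\varepsilon^\circ$ to a fixed bounded set of positive probability. Together with (3.7), this proves (iii). □

**Proof of Theorem 2.1.** Steps 1–3 treat $\alpha<1$, $\rho<1/2$. Step 4 excludes all other exponents.

*Step 1: the case $\rho<\gamma$, $\alpha<1$.* Here $k^\alpha(k^{-1}+h\log n)\to0$. Under (2.1),
$$L(k)=\frac2k\int_0^kxP(|\varepsilon|>x)\,dx+\int_k^\infty P(|\varepsilon|>x)\,dx=o(k^{-\alpha}),\tag{3.8}$$
so Theorem 2.2(ii) gives (1.2).

Conversely, (1.2) and Theorem 2.2(iii) give $k_nP(|\varepsilon|>k_n)\le V(k_n)=o(k_n^{-\alpha})$. Since $k_{n+1}=O(k_n)$, this implies (2.1).

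*Step 2: sufficiency when $\gamma\le\rho<1/2$.* Put $p=1/(1-\rho)<2$ and $a=n^{1/p}$. Then $a\le Ck$ and $a^{1-p}=a/n$. Assuming $E|\varepsilon|^p<\infty$, we must show that $nD_n=o(a)$.

Almost surely,
$$\max_{j\le n}|\varepsilon_j|=o(a),\qquad\sum|\varepsilon_j|^p=O(n),\qquad\sum\varepsilon_j=o(a),\qquad\sum\varepsilon_j^2=o(a^2),\tag{3.9}$$
where the last relation follows from the first two. By (3.8) with exponent $p-1$, we have $nL(k)=o(a)$. Moreover, $nh^2=o(n^{1/2})=o(a)$. Lemma 3.2 and Taylor's formula thus give, uniformly in $t$,
$$n[\hat G_n(t)-G(t)]=\sum_i\zeta_i(t)+g(t)\sum_i(Z_i+b_i)+O\Big(\sum_iZ_i^2\Big)+o(a).\tag{3.10}$$
We show that each sum is $o(a)$, the first uniformly on $\mathcal T_n$.

*(a) The bias.* Let $J=\{j:X_j\notin[2h,1-2h]\}$, a set covered by a bounded number of blocks. By symmetry of $K$ and (3.3), $\sum_i|w_{ij}-w_{ji}|\le C\theta_n$ for $j\notin J$. For $j\in J$ this sum is bounded. Consequently,
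$$\sum_ib_i=\frac12\sum_{i,j}(w_{ij}-w_{ji})[m(X_j)-m(X_i)]=O(nh\theta_n)=o(n^{1/2}).$$
The numbers $e_j=\sum_{i\ne j}w_{ij}-1$ are likewise bounded, and are $O(\theta_n)$ off $J$. Hence $\sum(|e_j|+e_j^2)\le Cn\theta_n$. Note that $\theta_n=O(n^{-1/4})$.

*(b) The linear term.* We use a truncation of the kind in Erdős (1949); for related laws for weighted sums, see Bai et al. (1997). Let $\tau=an^{-1/10}$ and write $\varepsilon_j=\varepsilon_j'+\varepsilon_j''+\mu$, where
$$\varepsilon_j''=\varepsilon_jI(|\varepsilon_j|>\tau),\qquad\mu=E\varepsilon I(|\varepsilon|\le\tau).$$
Then $\varepsilon_j'$ is centered, and for large $n$,
$$|\varepsilon_j'|\le2\tau,\quad E(\varepsilon_j')^2\le C\tau^{2-p},\quad|\mu|\le C\tau^{1-p},\quad n\tau^{1-p}\le an^{1/10},\quad\tau^p\ge n^{4/5}\ge k.$$
In particular, $kP(|\varepsilon|>\tau)\le Cn^{-1/20}$. The probability that some block contains 60 nonzero $\varepsilon_j''$ is therefore $O(n^{-2})$. Eventually, every block contains fewer than 60.

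Now $\sum Z_i=\sum\varepsilon_j+\sum e_j\varepsilon_j$. Lemma 3.1(a) with $\Gamma=C\tau$ gives
$$\sum e_j(\varepsilon_j'+\mu)=O(n\theta_n\tau^{1-p}+\tau\log n)=o(a).$$
Treating $j\notin J$ and $j\in J$ separately, we also have
$$\Big|\sum e_j\varepsilon_j''\Big|\le C\theta_n\tau^{1-p}\sum|\varepsilon_j|^p+C\max|\varepsilon_j|=o(a).$$
By (3.9), $\sum Z_i=o(a)$.

*(c) The quadratic term.* Write $Z_i=Z_i'+Z_i''+(1-w_{ii})\mu$ according to the same splitting. First, $n\mu^2\le Can^{1/5-\rho}=o(a)$. Second, each $Z_i''$ has a bounded number of nonzero terms, so
$$\sum_i(Z_i'')^2\le C\sum_{i,j}w_{ij}^2\varepsilon_j^2\le Ck^{-1}\sum_j\varepsilon_j^2=o(a^2/k)=o(a).$$
Third, $E_*(Z_i')^2\le C\tau^{2-p}/k$. Lemma 3.1(a) with $\Gamma=C\tau/k$, together with $k\le\tau^p$, shows that eventually $\max_i|Z_i'|\le z:=C\tau k^{-1}\log n$. Apply Lemma 3.1(b) to the block sums of $\min\{(Z_i')^2,z^2\}$, with $\Gamma=Ckz^2$. It gives
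$$\sum_i(Z_i')^2\le C(n\tau^{2-p}+\tau^2\log^3n)/k=o(a^2/k)=o(a).$$

*(d) The empirical term.* We first bound the individual block sums. By (3.9) and Lemma 3.1(b) applied to the variables $\min(|\varepsilon_j|,a)$, eventually
$$\max_l\sum_{j\in B_l}|\varepsilon_j|\le Ck\log n.\tag{3.11}$$
The kernel has bounded variation. On each interval $[lh,(l+1)h)\cap[0,1]$, the numerator of $m_n$ therefore has supremum and total variation $O(k\log n)$. The denominator $S$ is at least $ck$ and has total variation $O(k)$. Hence $m_n-m$ has total variation $O(\log n)$ there.

Order $B_l$ by the values $X_i$, and cut it into $O(k^{1/3})$ consecutive groups of at most $k^{2/3}$ indices. By the DKW inequality, eventually every group $\mathcal G$ satisfies
$$\sup_s\Big|\sum_{i\in\mathcal G}[I(\varepsilon_i\le s)-G(s)]\Big|\le Ck^{1/3}(\log n)^{1/2}.$$
We now apply the monotonicity argument of Cheng et al. (2014) within each group, bounding $d_i$ by its smallest and largest values there. The oscillations of $d_i$ over the groups of one block add up to $O(\log n)$, so
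$$\sup_t\Big|\sum_{i\in B_l}[I(\varepsilon_i\le t+d_i)-G(t+d_i)]\Big|\le Ck^{2/3}\log n.$$
Lemma 3.2 gives $|G(t+d_i)-F_i(t)|\le C|\varepsilon_i|/k+CL(k)$. Using (3.11) and $kL(k)=O(ha)$, we conclude that eventually
$$\max_l\sup_t\Big|\sum_{i\in B_l}\zeta_i(t)\Big|\le C(k^{2/3}\log n+ha)\le\Gamma:=a/\log^2n.$$
The last inequality holds because $2(1-\gamma)/3<1/2<1/p$.

By (3.4) and Lemma 3.1(a) with $v=Cn$,
$$\max_{t\in\mathcal T_n}\Big|\sum_i\zeta_i(t)\Big|=O(n/\Gamma+\Gamma\log n)=o(a).$$
Inserting (a)–(d) into (3.10) proves $nD_n=o(a)$.

*Step 3: necessity when $\gamma\le\rho\le1/2$.* Suppose that $n^\rho D_n\to0$ a.s. The idea is that one large error moves about $k$ residuals in the same direction.

Let $\mathcal F_{n-1}$ be generated by the first $n-1$ observations, and let $\eta>0$ be a constant to be chosen. By Lévy's lemma,
$$\pi_n=P(D_n>\eta n^{-\rho}\mid\mathcal F_{n-1})$$
is almost surely summable. Fix an outcome for which this is so, and for which (3.1) and $\sum_{j<n}|\varepsilon_j|\le2nE|\varepsilon|$ hold for all large $n$. Write $D_n(x,y)$ for the value of $D_n$ when $(X_n,\varepsilon_n)=(x,y)$. The constants below do not depend on $\eta$.

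The function $W(x)=\sum_{j<n}|\varepsilon_j|I(|X_j-x|\le2h)$ satisfies $\int Wf\le Ck$. Hence $W(x)\le C_1k$ outside a set of $f$-measure at most $1/4$.

Choose $y_0$ with $P(|\varepsilon|\le y_0)\ge1/2$. Outside a set of $x$ of $f$-measure at most $2\pi_n$, there is some $|y'|\le y_0$ with $D_n(x,y')\le\eta n^{-\rho}$. For large $n$, both properties hold on a set of $f$-measure at least $1/2$. Fix such an $x$ and the corresponding $y'$.

When $\varepsilon_n=y'$, the bound on $W(x)$ gives $|d_i|\le C$ for every $i<n$ with $|X_i-x|\le rh$. The same bound shows that at least half of these indices have $|\varepsilon_i|\le C$. Thus at least $ck$ of them have $|\hat\varepsilon_i|\le C$.

Now replace $y'$ by any $y$ with $|y|>n^{1-\rho}$. Each residual with $i<n$ changes by $-w_{in}(y-y')$, so all these changes have the same sign. The $ck$ selected residuals move by at least $cn^{1-\rho}/k$, and this lower bound is $O(1)$ because $\rho\ge\gamma$.

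Integrate the change in $\hat G_n$ over a sufficiently large fixed interval. The residual with $i=n$ contributes $O(1/n)$, so the integral has absolute value at least
$$c\,\frac kn\cdot\frac{n^{1-\rho}}k-\frac Cn.$$
Hence $\hat G_n$ changes by at least $c_0n^{-\rho}$ in the supremum norm, for some $c_0>0$.

With $\eta=c_0/3$ we obtain $D_n(x,y)>\eta n^{-\rho}$. Therefore $\pi_n\ge\frac12P(|\varepsilon|>n^{1-\rho})$ for large $n$, and summability of $\pi_n$ gives $E|\varepsilon|^{1/(1-\rho)}<\infty$.

*Step 4: the remaining exponents.* Suppose that (1.2) holds with $\alpha\ge1$ or $\rho\ge1/2$. Then $n^{1/2}D_n\to0$ a.s. if $\gamma\le1/2$, and $kD_n\to0$ a.s. if $\gamma\ge1/2$.

In either case $\sigma^2=E\varepsilon^2<\infty$. For $\gamma\le1/2$ this is Step 3. For $\gamma>1/2$, Theorem 2.2(iii) gives $E\min(\varepsilon^2,k^2)=O(1)$. Consequently, $E_*d_i^2\le C(k^{-1}+h^2)$.

First let $\gamma<1/2$, and take $\psi$ as in (3.6). Then $E\psi'(\varepsilon)=-\Psi'(0)=0$, and
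$$\sum\psi(\hat\varepsilon_i)=\sum\psi(\varepsilon_i)-\sum\psi'(\varepsilon_i)(Z_i+b_i)+O\Big(\sum d_i^2+k^{-1}\sum|\varepsilon_i|\Big).$$
The middle sum has second moment $O(n/k+nh^2)=o(n)$. The remainder has mean $O(n/k+nh^2)=o(n^{1/2})$. Thus $n^{1/2}\int\psi\,d(\hat G_n-G)$ has a normal limit with variance $\operatorname{Var}\psi(\varepsilon)$. This variance is positive, since $\psi$ is analytic and nonconstant and $\varepsilon$ has a density. But the integral is bounded by $CD_n$, which contradicts $n^{1/2}D_n\to0$.

Now let $\gamma\ge1/2$, so that $h\le C/k$ and $k^2\le Cn$. By (3.2), $\sum_jw_{ij}^2\le w_{ii}$. Hence, for large $n$,
$$E_*\hat\varepsilon_i^2-\sigma^2=\sigma^2\Big(\sum_jw_{ij}^2-2w_{ii}\Big)+b_i^2\le-c_1/k\tag{3.12}$$
with some $c_1>0$.

Let $q$ be smooth and compactly supported, with $q(t)=t^2$ on $[-1,1]$. For $N\ge1$ write
$$q_N(t)=N^2q(t/N)=t^2+\lambda_N(t).$$
The function $\lambda_N$ vanishes on $[-N,N]$, and $\|\lambda_N''\|\le C$ uniformly in $N$. Taylor's formula gives
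$$k\big|E_*[\lambda_N(\hat\varepsilon_i)-\lambda_N(\varepsilon_i)]\big|\le CE\varepsilon^2I(|\varepsilon|>N)+CE_*\,kd_i^2I(|\varepsilon_i|+|d_i|>N).\tag{3.13}$$

The variables $kd_i^2$ are uniformly integrable over $i$ and $n$. To see this, split each error into a bounded centered part and a centered part of arbitrarily small variance. Their contributions to $k^{1/2}d_i$ have, respectively, bounded fourth moment and arbitrarily small second moment, while $k^{1/2}b_i$ is bounded.

Since $P_*(|\varepsilon_i|+|d_i|>N)\le C/N^2$, we can fix $N$ so that (3.13) is at most $c_1/2$. By (3.12), the statistic $T_n=k\int q_N\,d(\hat G_n-G)$ then has $E_*T_n\le-c_1/2$.

Changing one error by $y$ changes $T_n$ by at most $Ck|y|/n$, by (3.2). The Efron–Stein inequality gives $\operatorname{Var}_*T_n\le Ck^2/n\le C$. On the other hand, $|T_n|\le CkD_n\to0$ a.s. A sequence with bounded variances that tends to zero in probability has means tending to zero. This contradiction completes the proof. □

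**Proof of Theorem 2.3.** The tail assumption gives $Q_n\le CL(k)=O(k^{1-p})$. Since $A$ in (3.5) can be arbitrarily large, $\|\hat G_n-\bar G_n\|=o(k^{1-p})$ a.s. By Lemma 3.2, uniformly in $i$ and $t$,
$$E_*F_i(t)=E_*G(t+Z_i)+O(k^{-p/2}+h)=E_*G(t+Z_i)+o(k^{1-p}).$$

Put $R_w(t)=EG(t+w\varepsilon)-G(t)$. Because $E\varepsilon=0$,
$$R_w(t)=\int_0^\infty\big\{[g(t+y)-g(t)]P(w\varepsilon>y)+[g(t)-g(t-y)]P(w\varepsilon<-y)\big\}\,dy.$$
After multiplication by $w^{-p}$, the integrand is dominated by $C\min(y,1)y^{-p}$, uniformly in $t$. Thus $\|w^{-p}R_w-H\|\to0$ as $w\downarrow0$. The same domination shows that $H$ is bounded and uniformly continuous.

Add the terms of $Z_i$ one at a time, as in Lindeberg's method. With $Z_{ij}=\sum_{l<j,\,l\ne i}w_{il}\varepsilon_l$, we have
$$E_*G(t+Z_i)-G(t)=\sum_{j\ne i}E_*R_{w_{ij}}(t+Z_{ij}).$$
By Jensen's inequality and Lemma 3.2, $E_*|Z_{ij}|\le E_*|Z_i|\to0$ uniformly. The last sum therefore equals $[H(t)+o(1)]\sum_{j\ne i}w_{ij}^p$, uniformly in $i$ and $t$.

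By (3.3) with $\nu=1$ and $\nu=p$,
$$k^{p-1}\sum_{j\ne i}w_{ij}^p=f(X_i)^{1-p}\int K^p+o(1)$$
uniformly over $X_i\in[h,1-h]$. The left side is bounded for the $O(k)$ remaining indices. Averaging over $i$ and applying the strong law to $f(X_i)^{1-p}$ gives the stated limit.

Finally, $V(k)\ge kP(|\varepsilon|>k)\ge ck^{1-p}$, so Theorem 2.2(iii) rules out $H\equiv0$. □
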